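# LOWER BOUNDS FOR STOCHASTIC MULTIOBJECTIVE OPTIMIZATION PROBLEMS UNDER A GAP FUNCTION ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Chen and Yang showed that, under a quadratic error bound for the gap function, sample average solutions approach the weakly Pareto set at the rate $N^{-1/4}$, up to an iterated logarithm. For one convex objective the same condition gives $N^{-1/2}$. We prove that the exponent $1/4$ cannot be improved under the error bound alone, even if only one weakly Pareto point is required. For convex Lipschitz integrands on a cube, with Lipschitz constant large relative to the error bound constant, the minimax mean squared distance has order $N^{-1/2}$ when there are at least two objectives and two variables, and is $O(N^{-1})$ otherwise. On one fixed problem with two linear objectives, the worst sample average solution attains the known almost sure rate. Finally, every estimator is slower than any prescribed rate $o(N^{-1/4})$, infinitely often, on some fixed problem with six objectives. That problem can be chosen either Lipschitz with the quadratic error bound, or linear over a convex set with an arbitrarily slightly weaker error bound.

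**Key words:** *stochastic multiobjective optimization, gap function, error bound, sample average approximation, lower bound*

**Mathematics Subject Classification:** *90C15, 90C29, 62C20*

## 1 Introduction

Decision problems in engineering, finance and machine learning often have several conflicting criteria that are known only through data. We consider the problem

$$\min\ F(x)=(F_1(x),\dots,F_m(x))\quad\text{s.t. } x\in X,\qquad F_i(x)=\mathbb E[f_i(x,\xi)],\tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, and the distribution of $\xi$ is unknown. Given independent copies $\xi_1,\dots,\xi_N$ of $\xi$, its sample average approximation is

$$\min\ (f_{1,N}(x),\dots,f_{m,N}(x))\quad\text{s.t. } x\in X,\qquad f_{i,N}(x)=\frac1N\sum_{j=1}^Nf_i(x,\xi_j).\tag{1.2}$$

Let $S$ and $S_N$ be the weakly Pareto sets of (1.1) and (1.2). The set $S$ is the zero set of the gap function [8, 14]

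$$\theta(x)=\sup_{y\in X}\min_i\{F_i(x)-F_i(y)\}.$$

Fliege and Xu [5] and Bonnel and Collonge [3] study the consistency of (1.2). Súkeník and Lampert [13] bound its error in the objective values, and Li, Wang and Chen [7] bound the Pareto stationarity residual. Wegel et al. [16] give upper and minimax lower bounds under a strong convexity assumption. The closest work is that of Zhao, Chen and Yang [17], who assume the error bound

$$\gamma\operatorname{dist}^2(x,S)\le\theta(x),\qquad x\in X,\tag{1.3}$$

with $\gamma=\mu\nu/2$ in their notation. Building on Banholzer, Fliege and Werner [2], they obtain, for $x_N\in S_N$,

$$\operatorname{dist}^2(x_N,S)=O(b_N)\quad\text{almost surely},\qquad b_N=\sqrt{2\log\log N/N},$$

together with bounds in mean and in probability [17, Theorems 7.1, 7.3 and 7.4].

There is reason to expect a much better rate. For one convex objective, (1.3) is quadratic growth. It is then equivalent to a subdifferential error bound (see [4, 10]) and yields distances of order $N^{-1/2}$ [9, 12]. The same order holds for any fixed weighted sum of strongly convex Lipschitz integrands [11]. To our knowledge, no lower bound has been given that rules out this improvement under (1.3).

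In this paper we rule it out in three senses.

- The worst point of $S_N$ attains the almost sure rate of [17] on a fixed convex problem (Theorem 3.1).
- No estimator of a single point of $S$ improves the exponent uniformly over convex problems with $m,n\ge2$ (Theorem 4.1 and Corollary 4.2).
- No estimator improves the exponent on every fixed problem (Theorem 5.2). This last result holds under (1.3) for Lipschitz objectives, and under any error bound of smaller order for linear objectives.

In the lower bounds for arbitrary estimators, we construct three nearly indistinguishable problems whose weakly Pareto sets have no approximately common point.

## 2 Gap Function and Error Bound Condition

We write $\|\cdot\|$ for the Euclidean norm, $\Delta_k$ for the unit simplex of $\mathbb R^k$ and $e_j$ for its vertices. We put

$$D_N=\sup_{x\in S_N}\operatorname{dist}(x,S).$$

**Definition 2.1.** A point $x\in X$ is weakly Pareto optimal if no $y\in X$ satisfies $F_i(y)<F_i(x)$ for all $i$. An estimator $\hat x_N$ is a measurable $\mathbb R^n$-valued function of $\xi_1,\dots,\xi_N$. It may depend on $X$, on the integrands and on the family of possible distributions.

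The following assumptions will be used.

- **(A1)** Each $f_i(x,\cdot)$ is integrable and each $f_i(\cdot,\xi)$ is $L$-Lipschitz on $X$.
- **(A2)** The error bound (1.3) holds with $\gamma>0$.
- **(A3)** Each $f_i(\cdot,\xi)$ is convex.

In all our examples $\xi$ takes finitely many values, so the moment conditions of [17] hold. Under (A1) and (A3), the minimax theorem gives

$$\theta(x)=\min_{\lambda\in\Delta_m}\Big\{\sum_i\lambda_iF_i(x)-\min_{y\in X}\sum_i\lambda_iF_i(y)\Big\}.\tag{2.1}$$

In particular, $S$ then consists of the minimizers of the weighted sums. The next lemma records the argument of [17] under (A1).

**Lemma 2.2.** *Suppose that* (A1)–(A2) *hold, and let $T_N$ be the largest of the oscillations of $f_{i,N}-F_i$ on $X$. Then $\gamma D_N^2\le T_N$. Moreover, for $\delta>0$,*

$$\mathbb E[D_N^2]\le\frac{CL}{\gamma\sqrt N},\qquad\mathbb P(D_N^2\ge\delta)\le C\exp\Big(-\frac{N\gamma^2\delta^2}{CL^2}\Big),$$

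*where $C$ depends only on $m$, $n$ and $\operatorname{diam}X$.*

*Proof.* Let $x\in S_N$ and $y\in X$. Some $i$ satisfies $f_{i,N}(x)\le f_{i,N}(y)$, and hence $F_i(x)-F_i(y)\le T_N$. Thus $\theta(x)\le T_N$.

Fix $x_0\in X$. The maximal inequality for Lipschitz classes [15, Example 19.7 and Corollary 19.35], applied to $f_i(x,\cdot)-f_i(x_0,\cdot)$, gives $\mathbb E[T_N]\le CL/\sqrt N$. Changing one sample changes $T_N$ by at most $2L\operatorname{diam}X/N$, so the tail bound follows from the bounded differences inequality. □

## 3 Almost Sure Rate of Convergence of the Sample Average Approximation

We first show that the rate of [17] is attained on one convex problem.

**Theorem 3.1.** *There is a problem with two linear integrands on a compact convex set $X\subset\mathbb R^3$ that satisfies* (A1)–(A3) *with $\gamma=1/100$ and for which, almost surely,*

$$\frac1{256}\le\limsup_{N\to\infty}\frac{D_N^2}{b_N}\le200.$$

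*Proof.* Define $V:(0,1]\to[-1,1]$ by $V(2^{-k})=(-1)^k$ for $k\ge0$, with affine interpolation. Between these nodes, $2/u\le|V'(u)|\le4/u$. Put

$$Z=\{(u,V(u),u^2):0<u\le1\}\cup\big(\{0\}\times[-1,1]\times\{0\}\big),\qquad X=\operatorname{conv}Z.$$

Let $\xi$ be a symmetric random sign. For $x=(u,v,t)$, set

$$f_1(x,\xi)=t-\xi v,\qquad f_2(x,\xi)=t-2u-\xi v.$$

The function $(1-\lambda)F_1+\lambda F_2=t-2\lambda u$ has minimum $-\lambda^2$ on $X$. By (2.1), $\theta(x)=t-u^2$. If $x$ is written as the mean of a random point $(U,W,U^2)\in Z$, then $\theta(x)=\operatorname{Var}U$. It follows that $S=Z$.

We next verify (A2). If $u=0$, then $x\in Z$, so let $u>0$. We have

$$u|V(u)-W|\le8|U-u|.$$

Indeed, this follows from the slope bound when $U\ge u/2$, and from $|V(u)-W|\le2$ otherwise. Taking expectations gives $u|V(u)-v|\le8\sqrt{\theta(x)}$.

A dyadic interval $[2^{-k-1},2^{-k}]$ containing $u$ therefore contains a point $u'$ with $V(u')=v$ and $|u'-u|\le4\sqrt{\theta(x)}$. Also,

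$$|t-(u')^2|\le\theta(x)+2|u'-u|\le9\sqrt{\theta(x)}.$$

Hence $\operatorname{dist}^2(x,S)\le97\,\theta(x)$.

Now suppose that the sample mean $\eta$ of $\xi$ is positive. Let $r$ be the largest of $1,4^{-1},4^{-2},\dots$ with $r^2\le4\eta$, so that $r^2\ge\eta/4$. On $Z$, the empirical weighted sum with $\lambda=5r/8$ equals, up to a constant,

$$(u-r/4)(u-r)+\eta(1-v).\tag{3.1}$$

This is nonnegative for $u\notin[r/4,r]$. It is also nonnegative on that interval, because there

$$1-V(u)\ge\frac4r\min\{u-r/4,\,r-u\}\ge\frac4{r^2}(u-r/4)(r-u).$$

The expression (3.1) vanishes at the points of $Z$ with $u=r/4$ and $u=r$. The segment joining them thus lies in $S_N$.

This segment contains a point with $u=r/2$ and $v=1$. On the other hand, all points of $Z$ with $|u-r/2|\le r/8$ have $v\le0$. Consequently

$$D_N^2\ge r^2/64\ge\eta/256.$$

For either sign of $\eta$, Lemma 2.2 gives $D_N^2\le200|\eta|$. The law of the iterated logarithm completes the proof. □

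**Remark 3.2.** Without convexity, the constant in [17, Theorem 7.1] is also exact. That theorem bounds $\limsup D_N^2/b_N$ by $2\sigma/\gamma$, where $\sigma^2=\max_{i,x}\operatorname{Var}f_i(x,\xi)$.

Take $X=[0,1]$, a symmetric sign $\xi$, and

$$f_1=\min\{x,1-x\}^2-\xi(x-\tfrac12),\qquad f_2=x.$$

Then $S=\{0,1\}$, $\theta=\operatorname{dist}^2(\cdot,S)$ and $2\sigma/\gamma=1$. For a sample mean $\eta\in(0,1/4]$, the function $f_{1,N}-\eta/2$ is at least $-\eta^2/4$ on $[0,1/2]$. It decreases on $[1/2,1]$ and equals $-\eta^2/4$ at $1-\sqrt\eta+\eta/2$. This point therefore belongs to $S_N$, and $\limsup D_N^2/b_N=1$ almost surely.

## 4 Optimal Rates of Convergence in Mean and in Probability

Theorem 3.1 leaves open whether a well chosen point of $S_N$, or a different method, can do better. We now consider arbitrary estimators.

**Theorem 4.1.** *Let $m,n\ge2$, $X=[0,1]^n$, $L\ge60\gamma\sqrt n$ and $0<\delta\le1/180$. There are convex quadratic integrands and three distributions $\mathbb P_1,\mathbb P_2,\mathbb P_3$, each satisfying* (A1)–(A3)*, whose weakly Pareto sets $S^1,S^2,S^3$ have the following property. For every $N$ and every estimator,*

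$$\max_j\mathbb P_j\big(\operatorname{dist}^2(\hat x_N,S^j)\ge\delta\big)\ge\frac19\exp\Big(-\frac{C_0N\gamma^2\delta^2}{L^2}\Big),$$

*where $C_0$ is an absolute constant.*

*Proof.* Put $\varepsilon=\sqrt{180\delta}\le1$ and write $x=(z,v,x')$ with $x'\in[0,1]^{n-2}$. For $\xi\in\{-1,1\}^2$ and $i=1,2$, define

$$f_i(x,\xi)=5\gamma\big\{(z-(-1)^i\varepsilon)^2+\varepsilon^2v^2+\|x'\|^2\big\}-\tfrac L2\xi^{(i)}v.$$

Set $f_i=f_2$ for $i>2$. The gradients have norm at most $10\gamma\sqrt{n+3}+L/2\le L$ on $X$.

Under $\mathbb P_1,\mathbb P_2,\mathbb P_3$, let the two signs be independent with means $\mu_i=20\gamma\varepsilon^2a_i/L$, where, respectively,

$$(a_1,a_2)=(0,1),\quad(-1,1),\quad(2,0).$$

Note that $|\mu_i|\le1/2$. The minimizer of $(1-\lambda)F_1+\lambda F_2$ is $(z_\lambda,v_\lambda,0)$. Here $z_\lambda=\varepsilon(2\lambda-1)_+$, and $v_\lambda$ is the projection of $(1-\lambda)a_1+\lambda a_2$ onto $[0,1]$. Eliminating $\lambda$ gives

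$$S^j=\{(\varepsilon h_j(v),v,0):0\le v\le1\},$$

where $h_1(v)=(2v-1)_+$, $h_2(v)=v$ and $h_3(v)=1-v$.

Each $h_j$ is $2$-Lipschitz. Hence, for every $\lambda$,

$$\begin{aligned}\gamma\operatorname{dist}^2(x,S^j)&\le\gamma\big(|z-z_\lambda|+2\varepsilon|v-v_\lambda|\big)^2+\gamma\|x'\|^2\\&\le5\gamma\big\{(z-z_\lambda)^2+\varepsilon^2(v-v_\lambda)^2+\|x'\|^2\big\}.\end{aligned}$$

By the first-order optimality condition, the last expression is at most the excess of the weighted sum over its minimum. Thus (2.1) gives (A2).

For every real $v$, two of the numbers $h_j(v)$ differ by at least $1/3$. To see this, compare $h_1$ with $h_2$ on $[1/3,2/3]$, and $h_2$ with $h_3$ elsewhere. So every $x\in\mathbb R^n$ satisfies $|z-\varepsilon h_j(v)|\ge\varepsilon/6$ for some $j$. Since $z-\varepsilon h_j(v)$ is $\sqrt5$-Lipschitz, this implies $\operatorname{dist}^2(x,S^j)\ge\delta$.

The events $B_j=\{\operatorname{dist}^2(\hat x_N,S^j)\ge\delta\}$ therefore cover the sample space. We finish with a standard change of measure. If $\mathbb P_0$ makes all signs independent and symmetric, then $\mathbb P_0(B_j)\ge1/3$ for some $j$. The Cauchy–Schwarz inequality yields

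$$\frac19\le\mathbb P_j(B_j)\prod_{i=1}^2(1-\mu_i^2)^{-N}\le\mathbb P_j(B_j)\exp\Big(\frac{3200N\gamma^2\varepsilon^4}{L^2}\Big).$$

This is the assertion with $C_0=3200\cdot180^2$. □

On $X=[0,1]^n$, define the minimax risk

$$\mathcal R_N=\sup_f\inf_{\hat x_N}\sup_{\mathbb P}\mathbb E[\operatorname{dist}^2(\hat x_N,S)],$$

where the integrands and distributions are subject to (A1)–(A3).

**Corollary 4.2.** *Let $L\ge60\gamma\sqrt n$ and $N\ge(L/\gamma)^2$. There are $c,C>0$, depending only on $m$ and $n$, such that:*

(i) *if $m,n\ge2$, then $cL/(\gamma\sqrt N)\le\mathcal R_N\le CL/(\gamma\sqrt N)$;*

(ii) *if $m=1$ or $n=1$, then $\mathcal R_N\le CL^2/(\gamma^2N)$.*

*Proof.* (i) Apply Lemma 2.2, and Theorem 4.1 with $\delta=L/(180\gamma\sqrt N)$.

(ii) For $m=1$ we recall the restart argument of Hazan and Kale [6]. Starting from $x$, take $k$ projected stochastic subgradient steps with step size $2/(\gamma k)$. Let $x^+$ be the average of the points at which subgradients were evaluated. The usual regret estimate and (A2) give

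$$\gamma\,\mathbb E[\operatorname{dist}^2(x^+,S)]\le\mathbb E[F_1(x^+)]-\min_XF_1\le\frac\gamma4\operatorname{dist}^2(x,S)+\frac{L^2}{\gamma k}.$$

Repeat this with fresh samples and $k=1,2,4,\dots$. Initially $\operatorname{dist}(x,S)\le L/\gamma$. By induction, the risk after the stage of length $k$ is at most $2L^2/(\gamma^2k)$.

For $n=1$ we have $S=[\alpha,\beta]$, where $\alpha$ and $\beta$ are the smallest and largest points that minimize some $F_i$. At $\alpha-t\in X$, with $t>0$, every $F_i$ has nonpositive right derivative. By (A2) and convexity, an objective minimized at $\alpha$ has right derivative at most $-\gamma t$ there.

Let $\hat x_N$ minimize $\sum_if_{i,N}$. If $\hat x_N\le\alpha-t$, the right derivative of this sum at $\alpha-t$ is nonnegative. By Hoeffding's inequality, this has probability at most $\exp(-N\gamma^2t^2/(2m^2L^2))$. The same argument applies at $\beta$, and integration over $t$ gives the result. □

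**Remark 4.3.** For $m,n\ge2$, the approximation (1.2) is thus minimax optimal up to constants. Theorem 4.1 also shows that the exponent in the tail bound of [17, Theorem 7.4] cannot be improved in its dependence on $N$ and $\delta$.

## 5 Almost Sure Lower Bounds for Arbitrary Estimators

The problems used in Corollary 4.2 change with $N$, whereas the rates in [17] concern a fixed problem. We now give lower bounds for fixed problems, known in statistics as individual lower rates [1]. The difficulty is that every point of $S$ must be hard to locate at infinitely many scales. The following lemma supplies the pattern used at each scale.

**Lemma 5.1.** *There are Lipschitz maps $y^j:\mathbb R^5\to\Delta_3$, bounded Lipschitz functions $s^j:\mathbb R^5\to\mathbb R$, $j=1,2,3$, and a constant $C$ such that:*

(a) $y^1_1+y^2_2+y^3_3=2$;

(b) $s^j-s^l+\langle e_j-e_l,y^j\rangle\ge\frac14\|y^j-y^l\|$ *for all $j,l$;*

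(c) *if $w$ lies in a closed unit cube $Q$ of the integer grid and $y\in\Delta_3$, then for each $j$ some $w'\in Q$ satisfies $y^j(w')=y$ and $\|w'-w\|\le C\|y-y^j(w)\|$;*

(d) *$C\|w\|^2+s^j(w)-\langle g,y^j(w)\rangle$ is convex in $w$ whenever $\|g\|\le1$.*

*Proof.* Index the vertices of $\Delta_6$ by the permutations $(a,b,d)$ of $(1,2,3)$. At the vertex $(a,b,d)$, put

$$Y^a=Y^b=e_b,\quad Y^d=e_d,\qquad B^a=1,\quad B^b=0,\quad B^d=\tfrac12,$$

and extend $Y^j$ and $B^j$ affinely to $\Delta_6$.

At this vertex, $\sum_jY^j_j=2$. The quantity $B^j-B^l+\langle e_j-e_l,Y^j\rangle$ is zero if $\{j,l\}=\{a,b\}$, and at least $1/2$ for all other $j\ne l$. So $(Y^j,B^j)$ satisfy (a) and (b) at the vertices, and by convexity of the norm they do so on $\Delta_6$.

Each $Y^j$ maps the vertices of $\Delta_6$ onto those of $\Delta_3$. Given $q\in\Delta_6$ and $y\in\Delta_3$, we can therefore move mass between vertices to obtain $q'\in\Delta_6$ with

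$$Y^j(q')=y,\qquad\|q'-q\|_1=\|y-Y^j(q)\|_1.$$

For $w\in\mathbb R^5$, the five numbers $\operatorname{dist}(w_i,2\mathbb Z)$ divide $[0,1]$ into six intervals, possibly degenerate. Let $q(w)\in\Delta_6$ list their lengths from left to right. The map $q$ is Lipschitz. Each unit cube of the grid is a union of $120$ congruent simplices, on each of which $q$ is an affine bijection onto $\Delta_6$. Hence $y^j=Y^j\circ q$ satisfies (a) and (c).

Let $\ell$ range over the linear forms $w_i$ and $w_i\pm w_k$, $i<k$. The functions $B^j\circ q-\langle g,y^j\rangle$, $\|g\|\le1$, are uniformly Lipschitz. They are affine on the cells cut out by the hyperplanes $\{\ell\in\mathbb Z\}$.

Let $\chi$ be the piecewise affine interpolant of $r\mapsto r^2$ at the integers. For large $M$, adding $M\sum_\ell\chi(\ell)$ to any of these functions makes every jump of the normal derivative nonnegative. The sum is then convex. Put

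$$s^j=B^j\circ q+M\sum_\ell\big(\chi(\ell)-\ell^2\big).$$

The added term is bounded, Lipschitz and independent of $j$, so (b) is preserved. Finally, (d) holds as soon as $C\|w\|^2-M\sum_\ell\ell^2$ is convex. □

Let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\psi(0)=0$. We consider error bounds of the form

$$\psi\big(\tau\operatorname{dist}(x,S)\big)\le\theta(x),\qquad x\in X.\tag{5.1}$$

For $\psi(r)=r^2$ this is (1.3). We give $\Omega=\{1,2,3\}^{\mathbb N}$ the uniform product measure.

**Theorem 5.2.** *Suppose that either* (i) *$\psi(r)=o(r^2)$ as $r\to0$, or* (ii) *$\psi(r)=r^2$. Let $\rho_N>0$ tend to zero.*

*There are a compact convex set $X\subset\mathbb R^9$, six Lipschitz integrands, a number $\tau>0$ and distributions $\mathbb P_\omega$, $\omega\in\Omega$, on $\{-1,1\}^3$, all satisfying* (5.1)*. In case* (i) *the integrands are linear in $x$. The weakly Pareto sets $S^\omega$ have the following property. For every sequence of estimators and almost every $\omega$, the events*

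$$E_N=\big\{\operatorname{dist}(\hat x_N,S^\omega)\ge\rho_N\,\psi^{-1}(N^{-1/2})\big\}$$

*satisfy*

$$\limsup_{N\to\infty}\mathbb P_\omega(E_N)\ge\tfrac13,\qquad\mathbb P_\omega(E_N\text{ occurs infinitely often})=1.\tag{5.2}$$

*Proof.* Let $\kappa\le1/8$ be a sufficiently small positive absolute constant. The constants $C$, and those implicit in $O(\cdot)$, are absolute and do not depend on $\kappa$.

*Step 1: the scales.* Put $\eta_0=1$ and $N_0=0$. Given the parameters with index less than $k$, set

$$H_k=\eta_{k-1}^{-2}+\sum_{i<k}R_i/\varepsilon_i.$$

Choose $0<R_k\le\kappa\eta_{k-1}^2$. In case (i), take $R_k$ so small that

$$H_k^2\psi(r)\le\kappa2^{-k}r^2\qquad(0<r\le R_k).\tag{5.3}$$

For $\varepsilon_k$ the reciprocal of a positive integer, put

$$A_k=\psi(H_k\varepsilon_k),\qquad\eta_k=A_k/R_k,\qquad N_k=\lfloor(k\eta_k)^{-2}\rfloor.$$

Take $\varepsilon_k$ so small that

$$H_k\varepsilon_k+\eta_k\le\kappa R_k,\quad A_k\le2^{-k}\varepsilon_k,\quad N_k>N_{k-1},\quad\rho_{N_k}\le\frac{\kappa R_k}{2kH_k}.\tag{5.4}$$

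These choices give $\sum_{i>k}\eta_i\le\eta_k$ and $\sum_{i>k}(R_i+\eta_i)\le CR_{k+1}$. Moreover, $N_k^{-1/2}\le2kA_k/R_k$. Since $\psi^{-1}$ is concave, it follows that

$$\rho_{N_k}\psi^{-1}(N_k^{-1/2})\le\kappa\varepsilon_k.\tag{5.5}$$

*Step 2: the problems.* Let $c^\omega=\sum_k\eta_ke_{\omega_k}$. Write $c^\omega_{<k}$ and $c^\omega_{>k}$ for the sums over the indicated indices. Under $\mathbb P_\omega$, let $\xi$ consist of three independent signs with mean $c^\omega$. For $u\in[0,1]^5$, define

$$\begin{aligned}V^\omega(u)&=c^\omega+\sum_kR_k\,y^{\omega_k}(u/\varepsilon_k),\\ \phi^\omega(u)&=\|u\|^2-\tfrac12\|c^\omega\|^2+\sum_kA_k\Big[s^{\omega_k}-\big\langle c^\omega_{>k}/\eta_k,\,y^{\omega_k}\big\rangle\Big](u/\varepsilon_k),\\ z^\omega(u)&=\big(u,\ V^\omega(u),\ \phi^\omega(u)+\langle c^\omega,V^\omega(u)\rangle\big).\end{aligned}$$

The series converge uniformly. Thus the sets $Z^\omega=z^\omega([0,1]^5)$ and $K=\bigcup_\omega Z^\omega$ are compact. Let $X=\operatorname{conv}K$.

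By (5.4), the functions $\phi^\omega$ have a common absolute Lipschitz constant $C_1$. The functions

$$G^\omega(x)=t-\langle c^\omega,v\rangle-\phi^\omega(u),\qquad x=(u,v,t)\in X,$$

therefore have a common Lipschitz constant $C_2$. Let $p_1,\dots,p_6$ be the vertices of a simplex in $\mathbb R^5$ containing the ball of radius $C_1$ about the origin. Define

$$f_i(x,\xi)=t-\langle\xi,v\rangle+\langle p_i,u\rangle+\Lambda\operatorname{dist}(x,K),$$

where $\Lambda=0$ in case (i) and $\Lambda=C_2+1$ in case (ii).

*Step 3: the gap function.* Fix $\omega$. Clearly $G^\omega=0$ on $Z^\omega$. Suppose that $\omega'$ first differs from $\omega$ at index $k$, with $\omega'_k=j$ and $\omega_k=l$. We expand

$$G^\omega(z^{\omega'}(u))=\phi^{\omega'}(u)-\phi^\omega(u)+\langle c^{\omega'}-c^\omega,V^{\omega'}(u)\rangle.$$

The contributions are as follows.

- The terms outside the series give $\frac12\|c^{\omega'}-c^\omega\|^2=\eta_k^2+O(R_{k+1})$.
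- The terms with index less than $k$ cancel exactly.
- Index $k$ gives $A_k[s^j-s^l+\langle e_j-e_l,y^j\rangle](u/\varepsilon_k)+O(R_{k+1})$.
- The remaining terms give $O(R_{k+1})$.

Since $R_{k+1}\le\kappa\eta_k^2$, Lemma 5.1(b) yields

$$G^\omega(z^{\omega'}(u))\ge\tfrac12\eta_k^2+\tfrac14A_k\|(y^j-y^l)(u/\varepsilon_k)\|.\tag{5.6}$$

In case (i), (5.3) and (5.4) give $\sum_kA_k/\varepsilon_k^2\le\kappa$. By Lemma 5.1(d), $\phi^\omega-\frac12\|\cdot\|^2$ is convex. Write $x=(u,v,t)\in X$ as $x=\mathbb E[z^{\tilde\omega}(U)]$, where the random pair $(\tilde\omega,U)$ takes finitely many values. With $\Gamma=G^\omega(z^{\tilde\omega}(U))\ge0$, we obtain

$$G^\omega(x)=\mathbb E[\Gamma]+\mathbb E[\phi^\omega(U)]-\phi^\omega(u)\ge\mathbb E[\Gamma]+\tfrac12\mathbb E\|U-u\|^2.\tag{5.7}$$

In case (ii), let $x'$ be a point of $K$ nearest to $x$. Then

$$G^\omega(x)+\Lambda\operatorname{dist}(x,K)\ge G^\omega(x')+\|x-x'\|.\tag{5.8}$$

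In both cases, $\vartheta=G^\omega+\Lambda\operatorname{dist}(\cdot,K)$ is nonnegative on $X$ and vanishes on $Z^\omega$. Also,

$$F_i(x)=\vartheta(x)+\phi^\omega(u)+\langle p_i,u\rangle.$$

Because $\min_i\langle p_i,h\rangle\le-C_1\|h\|$ for all $h$, we have $\min_i\{F_i(x)-F_i(\bar x)\}\le\vartheta(x)$ for every $\bar x\in X$. Equality holds at $\bar x=z^\omega(u)$. Hence $\theta=\vartheta$, and in particular $\theta\le C$.

*Step 4: the error bound.* We abbreviate $\theta=\theta(x)$. The map

$$W_k(u)=\sum_{i<k}R_i\,y^{\omega_i}(u/\varepsilon_i)$$

is $CH_k$-Lipschitz.

Consider case (i), and fix any $k$. Let $\mathcal B$ be the event that $\tilde\omega$ differs from $\omega$ before index $k$. By (5.6) and (5.7),

$$\mathbb P(\mathcal B)\le2H_k\theta,\qquad\mathbb E\|U-u\|+\mathbb E\|c^{\tilde\omega}-c^\omega\|\le C\sqrt\theta.$$

Let $Y=y^{\omega_k}(U/\varepsilon_k)$ on $\mathcal B$ and $Y=y^{\tilde\omega_k}(U/\varepsilon_k)$ otherwise. Put $\bar y=\mathbb E[Y]\in\Delta_3$. The preceding estimates give

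$$\|v-c^\omega-W_k(u)-R_k\bar y\|\le C(H_k\sqrt\theta+R_{k+1}).$$

By (5.6) we also have $\|Y-y^{\omega_k}(U/\varepsilon_k)\|\le\min\{2,4\Gamma/A_k\}$, so

$$\|\bar y-y^{\omega_k}(u/\varepsilon_k)\|\le C\sqrt\theta/\varepsilon_k+C\min\{1,\theta/A_k\}.$$

As $1/\varepsilon_k$ is an integer, Lemma 5.1(c) provides $u'\in[0,1]^5$ with

$$y^{\omega_k}(u'/\varepsilon_k)=\bar y,\qquad\|u'-u\|\le C\sqrt\theta+C\varepsilon_k\min\{1,\theta/A_k\}.$$

Using $t=\phi^\omega(u)+\langle c^\omega,v\rangle+\theta$ for the last coordinate, we conclude that

$$\operatorname{dist}(x,Z^\omega)\le\|x-z^\omega(u')\|\le C\big(H_k\sqrt\theta+H_k\varepsilon_k\min\{1,\theta/A_k\}+R_{k+1}\big).\tag{5.9}$$

Put $r=\psi^{-1}(\theta)$. If $r=0$, letting $k\to\infty$ shows that $x\in Z^\omega$. If $0<r\le R_1$, choose $k$ with $R_{k+1}<r\le R_k$. Then each term in the parentheses of (5.9) is at most $r$. For the first term this is (5.3). For the second it follows from $H_k\varepsilon_k=\psi^{-1}(A_k)$ and the concavity of $\psi^{-1}$. Finally, if $r>R_1$, then $\operatorname{dist}(x,Z^\omega)\le(\operatorname{diam}X/R_1)\,r$.

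Now consider case (ii), and write $x'=z^{\omega'}(u_0)$ in (5.8). If $\omega'\ne\omega$, take $k,j,l$ as in Step 3 and put $d=\|(y^j-y^l)(u_0/\varepsilon_k)\|\le2$. Lemma 5.1(c) gives $u'\in[0,1]^5$ with

$$y^l(u'/\varepsilon_k)=y^j(u_0/\varepsilon_k),\qquad\|u'-u_0\|\le C\varepsilon_kd.$$

Since $H_k\varepsilon_k=\sqrt{A_k}$, it follows from (5.6) that

$$\|x'-z^\omega(u')\|\le C\big(\sqrt{A_k}\,d+\eta_k+G^\omega(x')\big)\le C\sqrt{G^\omega(x')}.$$

If $\omega'=\omega$, then $x'\in Z^\omega$. In either event, (5.8) gives $\operatorname{dist}(x,Z^\omega)\le C\sqrt\theta$.

Thus, in both cases, $S^\omega=Z^\omega$ and (5.1) holds with $\tau$ independent of $\omega$.

*Step 5: no common point.* Fix $\omega_1,\dots,\omega_{k-1}$ and $x\in\mathbb R^9$. We claim that there is $j\in\{1,2,3\}$ such that

$$\operatorname{dist}(x,S^\omega)\ge\kappa\varepsilon_k\quad\text{for every }\omega\text{ beginning with }(\omega_1,\dots,\omega_{k-1},j).\tag{5.10}$$

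Otherwise, for each $j$ there are such a sequence $\omega^j$ and a point $u_j$ with $\|z^{\omega^j}(u_j)-x\|<\kappa\varepsilon_k$. We have

$$V^{\omega^j}(u_j)=c^\omega_{<k}+W_k(u_j)+R_k\,y^j(u_j/\varepsilon_k)+O(\eta_k)$$

and $\|u_j-u_1\|\le2\kappa\varepsilon_k$. At $w=u_1/\varepsilon_k$, this gives

$$\|y^j(w)-y^1(w)\|\le C\kappa+C(H_k\varepsilon_k+\eta_k)/R_k\le C\kappa.$$

But Lemma 5.1(a) gives $\sum_j\big(y^j_j(w)-y^1_j(w)\big)=1$. This is a contradiction for small $\kappa$.

*Step 6: the estimators.* Let $J_k$ be the least $j$ satisfying (5.10) for $x=\hat x_{N_k}$. It depends only on $\omega_1,\dots,\omega_{k-1}$ and the first $N_k$ samples. By (5.5), the event $\{J_k=\omega_k\}$ implies $E_{N_k}$.

Replace the mean $c^\omega$ by $c^\omega_{<k}$. By Pinsker's inequality, this changes the law of the first $N_k$ samples by at most $C\eta_k\sqrt{N_k}\le C/k$ in total variation.

Under the modified law, $J_k$ takes some value $j_k(\omega_1,\dots,\omega_{k-1})$ with probability at least $1/3$. For almost every $\omega$, we have $\omega_k=j_k$ for infinitely many $k$. For those $k$,

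$$\mathbb P_\omega(E_{N_k})\ge\tfrac13-C/k.$$

This proves the first assertion of (5.2).

For the second assertion, fix $k_0$. Let $q_k$ be the probability, over both $\omega$ and the samples, that $J_i\ne\omega_i$ for all $k_0\le i\le k$. Under the modified law, $\omega_k$ is uniform and independent of the earlier digits and of the first $N_k$ samples. Therefore

$$q_k\le\tfrac23q_{k-1}+C/k,$$

and so $q_k\to0$. Since $k_0$ is arbitrary, $J_k=\omega_k$ infinitely often with probability one. Fubini's theorem completes the proof. □

**Remark 5.3.** For $\psi(r)=r^p$ with $p\ge2$, the proof of Lemma 2.2 gives $\mathbb E[D_N^p]=O(N^{-1/2})$. Theorem 5.2 shows that the exponent $1/(2p)$ is optimal for fixed problems, which can be taken convex when $p>2$. If $\psi(r)=r^2/\log\log(1/r)$ near zero, the theorem gives the lower rate $\rho_NN^{-1/4}$ for convex problems.

**Remark 5.4.** For $\psi(r)=r^p$, the factor $\rho_N$ cannot be replaced by a constant in the first assertion of (5.2). Let $x_N$ minimize $f_{1,N}$, and let $y_N$ be a nearest minimizer of $F_1$. Then $\|x_N-y_N\|\to0$ almost surely. Asymptotic equicontinuity of the empirical process [15, Chapter 19] gives

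$$\theta(x_N)\le(F_1-f_{1,N})(x_N)-(F_1-f_{1,N})(y_N)=o_{\mathbb P}(N^{-1/2}).$$

## 6 Conclusions

In the worst case, a quadratic error bound for the gap function does not give the fast statistical rate that quadratic growth gives in scalar convex optimization. Two quadratic objectives on a square already force the exponent $1/4$ of Zhao, Chen and Yang for every estimator. Their almost sure rate for the sample average approximation is attained on a fixed convex problem.

One case is not settled here. We do not know whether some estimator of a single point has a better exponent on every fixed problem that is convex and satisfies exactly (1.3). By Corollary 4.2 such a rate could not be uniform. By Theorem 5.2 it would not survive either the removal of convexity or an arbitrarily small weakening of the order of the error bound.
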